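\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\tp}{top}

\title{A linear limit to obtainability\\ in priority base merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Priority base merging returns a disjunction of maximally consistent subsets
(maxsets) of the formulae to be merged. Liberatore proved that every nonempty
such disjunction results from some priority ordering when the maxsets form a
Berge-acyclic hypergraph. This article shows how far that guarantee can be
pushed. It extends to $\alpha$-acyclic hypergraphs, and to some sets of $m$
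formulae with $(3/2-o(1))m$ maxsets. It fails for \emph{every} set of $m$
formulae with $100m$ maxsets or more, even though an ordering carries about
$m\log_2 m$ bits. The reason is a general bound: $m$ formulae with $n\geq 2m$
maxsets yield at most $(10n/m)^{10m}$ results. Examples with ratios $n/m$ from
constant to linear in $m$ show that the exponent is optimal up to a constant
factor.
\end{abstract}

\section{Introduction}

Conflicting formulae can be merged by ranking them and disjoining their best
maximally consistent subsets, or
\emph{maxsets}~\cite{brewka,nebel,delgrande}. The ranking is normally part of
the input. Liberatore~\cite{examples,tocl} proposed to infer it from a case
where the right result is known, and called a result \emph{obtainable} if some
priority ordering produces it. Only disjunctions of maxsets can be obtainable,
but not all of them are.

\begin{example}
Two inspectors of a plant disagree on whether a valve is open: they report $x$
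and $\neg x$. Two others disagree on whether a pump is running: they report
$y$ and $\neg y$. The four maxsets have fifteen nonempty disjunctions. An
ordering settles each dispute in one way, in the other or not at all, which
makes nine results. No assumption about the inspectors leads to $x\equiv y$.
\end{example}

This is the cycle of four maxsets found in~\cite{examples}. A set of formulae
is here called \emph{free} if nothing of the kind happens: every nonempty
disjunction of its maxsets is obtainable. Liberatore proved freeness when the
maxsets are at most three or form a Berge-acyclic hypergraph, and
characterized obtainability when they contain at most two formulae each. He
also noted that cycles of larger maxsets do not always prevent obtainability.

How much further can a guarantee of freeness go? Berge-acyclicity allows $m$
formulae to have at most $m$ maxsets. On the other side, $n$ maxsets have
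$2^n-1$ nonempty disjunctions and the orderings are at most $m^m$, which limits
$n$ to about $m\log_2 m$. This leaves room for free sets where each formula
controls an unbounded number of maxsets through its position in the ordering.
The main result of this article is that no such sets exist. The following
facts are proved.

\begin{enumerate}
\item Berge-acyclicity can be weakened to $\alpha$-acyclicity, the most
general of Fagin's degrees of acyclicity~\cite{fagin}
(Theorem~\ref{alpha}).

\item Some free sets of $m$ formulae have $(3/2-o(1))m$ maxsets
(Theorem~\ref{ternary} and Corollary~\ref{allm}). Weighted sums of distances
never obtain all disjunctions of more than $m$ maxsets.

\item Any $m$ formulae with $n\geq 2m$ maxsets have at most $(10n/m)^{10m}$
obtainable results (Theorem~\ref{count}). Hence, every free set has fewer than
$100m$ maxsets.

\item The count can be as large as $(n/m)^{m/4}$, for ratios $n/m$ from
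constant to linear in $m$ and with three formulae in each maxset
(Theorem~\ref{tight}).
\end{enumerate}

The largest number of maxsets of a free set is therefore $\Theta(m)$. The exact
constant is not determined, and the gain of $100m$ over $m\log_2 m$ is an
asymptotic one. The count also limits two remedies to unobtainability suggested
in~\cite{examples}: approximating the result and splitting the sources.

Later work on merging assesses reliability without a known
result~\cite{assessment}, leaves it unknown~\cite{unknown}, or searches for the
sources rather than for their priorities~\cite{haret}. The closest bounds come
from learning theory: lexicographic strategies~\cite{schmitt} and rankings of
constraints~\cite{riggle} have a VC dimension linear in the number of ranked
objects. These results are about strict rankings, which in merging always
select a single maxset. With ties, whether a maxset is selected depends on its
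comparisons with all the others. Counting the outcomes of all comparisons does
not help, since they are at least $m!$ already for $m$ pairwise inconsistent
formulae. The proof has to identify the best maxsets while leaving most
comparisons undetermined.

Section~\ref{prelim} fixes the notation. Section~\ref{free} contains the
positive results and Section~\ref{number} the count. Section~\ref{remedies}
applies it to approximation and splitting, and the last section lists what
remains open.

\section{Preliminaries}
\label{prelim}

The set $V=\{K_1,\ldots,K_m\}$ comprises $m\geq 1$ propositional formulae, each
consistent. The family of its maxsets is $\M$, and $n=|\M|$. Distinct maxsets
have no model in common. A consistent disjunction of maxsets can therefore be
identified with a nonempty $S\subseteq\M$. As in~\cite{examples}, the maxsets
in $S$ are \emph{selected} and the others \emph{excluded}.

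A priority ordering is written as a function $p$ from $V$ to the positive
integers, where lower values mean higher reliability. For $X\subseteq V$, the
least value of a formula in $X$ is $p(X)$, and the formulae of $X$ having that
value form $\tp(X)$. By convention, $p(\emptyset)=\infty$ and
$\tp(\emptyset)=\emptyset$. Subsets of $V$ are compared by:
\[
M<N \quad\mbox{ if and only if }\quad p(M\setminus N)<p(N\setminus M).
\]
Equivalently, $M\neq N$ and $\tp(M\sd N)\subseteq M$, where $\sd$ is symmetric
difference. This is the usual comparison: $M$ strictly contains $N$ in the
first priority class where they differ. It is a strict partial order. Merging
disjoins the minimal maxsets.

\begin{definition}
A set $S\subseteq\M$ is obtainable if it is the set of the minimal maxsets for
some $p$. Both $V$ and $\M$ are called free if all nonempty $S\subseteq\M$ are
obtainable.
\end{definition}

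These notions only depend on $\M$ as a family of sets. By transitivity,
deleting non-minimal sets from a family does not change its minimal sets.
Examples can be given in terms of arbitrary letters, thanks to the following
lemma.

\begin{lemma}[Liberatore~\cite{examples}]
\label{synthesis}
If no member of a finite nonempty family of finite sets of letters contains
another, the letters occurring in it can be replaced by consistent formulae so
that it becomes the family of their maxsets.
\end{lemma}

\section{Free sets of formulae}
\label{free}

\subsection{Acyclic maxsets}

A family is $\alpha$-acyclic if and only if it can be listed as
$M_1,\ldots,M_n$ so that, for every $i>1$, the set
$M_i\cap(M_1\cup\cdots\cup M_{i-1})$ is contained in some $M_j$ with
$j<i$~\cite{beeri}. Berge-acyclic families are $\alpha$-acyclic~\cite{fagin}.
The converse fails, as shown by $\{A,B,C\}$, $\{B,C,D\}$, $\{C,D,E\}$,
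$\{D,E,F\}$.

\begin{theorem}
\label{alpha}
Every set of formulae whose maxsets are $\alpha$-acyclic is free.
\end{theorem}

\begin{proof}
The proof is by induction on the length of the list. A single maxset is
obtained by giving value $1$ to its formulae and $2$ to the others. This covers
$n=1$ and $S=\{M_n\}$. In the other cases, let $p$ be an ordering of
$M_1\cup\cdots\cup M_{n-1}$ that obtains $S\setminus\{M_n\}$ from the first
$n-1$ sets.

Let $C$ be the part of $M_n$ that occurs in the previous sets and
$P=M_n\setminus C$. Then $C\subseteq M_j$ for some $j<n$. Since neither of
$M_j$ and $M_n$ contains the other, $P\neq\emptyset$ and $C\neq M_j$. In
particular, $M_j<C$.

If $M_n$ is excluded, the formulae in $P$ are given a value larger than all
others. This makes $M_j<M_n$, so the minimal sets do not change.

If $M_n$ is selected, let $L$ minimize $t=p(L\sd C)$ among the previous sets
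such that $L<C$. The formulae in $P$ are given value $t$. Let $M$ be any of the
previous sets; then $M\sd M_n=(M\sd C)\cup P$.

\begin{itemize}
\item If $M<M_n$ then $\tp(M\sd M_n)$ does not meet $P$. This implies
$p(M\sd C)<t$ and $M<C$, against the choice of $L$. Hence, $M_n$ is minimal.

\item If $M_n<M$ then $M$ was not minimal before either. Indeed, if
$p(M\sd C)>t$ then $M$ and $C$ agree on all values up to $t$, and $L<C$ implies
$L<M$. Otherwise, $\tp(M\sd C)\subseteq\tp(M\sd M_n)\setminus P\subseteq C$,
and $L<C<M$.
\end{itemize}

The minimal sets are therefore the previous ones and $M_n$.
\end{proof}

Each set in the list contains a formula that is not in the previous ones. As a
result, this theorem only applies when $n\leq m$.

\subsection{More maxsets than formulae}

The threshold $n\leq m$ is a real barrier for the other semantics studied
in~\cite{examples}. There, each model has a vector of distances from
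$K_1,\ldots,K_m$, and merging selects the models minimizing the scalar product
of this vector with a vector of positive weights. The proof is the standard
argument of Radon's theorem.

\begin{property}
\label{weights}
If every nonempty disjunction of maxsets results from a weighted sum of a fixed
distance, then $n\leq m$.
\end{property}

\begin{proof}
Let $v_1,\ldots,v_n\in\mathbb{R}^m$ be the distance vectors of one model from
each maxset. They lie on a hyperplane, since some weights select all of them.
If $n>m$ then $\sum\lambda_iv_i=0$ and $\sum\lambda_i=0$ for some $\lambda_i$
not all zero. Let $w$ select exactly the maxsets with $\lambda_i>0$, and let
$\mu$ be the minimal weighted distance. The sum $\sum\lambda_i(w\cdot v_i-\mu)$
is zero. Yet, its terms are zero when $\lambda_i\geq0$ and negative when
$\lambda_i<0$, a contradiction.
\end{proof}

Priorities overcome this barrier. Among three sets that differ by one formula
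each, only the relative values of these three formulae matter. One of them can
take any value, and is thus available for controlling another triple.
Repeating this saving gives a ternary tree.

\begin{theorem}
\label{ternary}
For every $h\geq1$, some free set of $3^h+h+3h(h-1)/2$ formulae has
$3(3^h-1)/2$ maxsets.
\end{theorem}

\begin{proof}
Words are over $\{0,1,2\}$. The letters are:

\begin{itemize}
\item $x_w$ for each word $w$ of length $h$; for a shorter word $u$, the symbol
$x_u$ stands for $x_{u0\cdots0}$;
\item $s_i$ for $1\leq i\leq h$;
\item $g_{i,j,c}$ for $1\leq j<i\leq h$ and $c\in\{0,1,2\}$.
\end{itemize}

For $1\leq i\leq h$, each word $u=u_1\cdots u_{i-1}$ and each digit $c$, the
set $M_{uc}$ comprises $s_i$, the letters $g_{i,j,u_j}$ for $j<i$, and all
letters $x_w$ except the two $x_{uc'}$ with $c'\neq c$. The sets with the same
$i$ form a \emph{layer}, those with the same $u$ a \emph{triple}. Sets in the
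same layer are distinct and of equal size; sets in different layers have
different letters $s_i$. Lemma~\ref{synthesis} thus applies, and the numbers of
letters and sets are as stated.

Let $S\neq\emptyset$ be given. A layer or triple is \emph{used} if it contains
a selected set. Let $t_i=3(h-i)+2$ for $0\leq i\leq h$. The value of $s_i$ is
$1$ if layer $i$ is used and $2$ otherwise. The value of $g_{i,j,c}$ is
$t_i+1$. The value of $x_{0\cdots0}$ is $t_0$. The other values are set for
$i=1,\ldots,h$ in turn. If $u$ has length $i-1$, then $x_{u0}=x_u$ already has
a value $v$, and for $c=1,2$ the value of $x_{uc}$ is:

\begin{center}
\begin{tabular}{l|cc}
 & $M_{uc}$ selected & $M_{uc}$ excluded\\
\hline
triple unused & --- & $t_i$\\
triple used, $M_{u0}$ selected & $v$ & $v+1$\\
triple used, $M_{u0}$ excluded & $v-1$ & $v$
\end{tabular}
\end{center}

By induction, $p(x_u)\geq t_{|u|}$ for all $u$. Since $t_{i-1}=t_i+3$, the
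letters $x_{u0},x_{u1},x_{u2}$ of a used triple in layer $i$ have value at
least $t_i+2$. Among these three, the ones of least value are exactly those of
the selected sets. Let $M$ be a selected set in layer $i$, and $N$ another set.

\begin{enumerate}
\item If $N$ is in another layer then $p(M\setminus N)=1$ because of $s_i$. So
$N\not<M$. If the layer of $N$ is unused then $p(N)>1$, and $M<N$.

\item If $N$ is in the same layer but in another triple then
$p(N\setminus M)=t_i+1$ and $p(M\setminus N)\leq t_i+1$, because of the letters
$g_{i,j,c}$. So $N\not<M$. If the triple $u$ of $N$ is unused then
$M\setminus N$ contains $x_{u1}$ or $x_{u2}$, of value $t_i$, and $M<N$.

\item If $M=M_{uc}$ and $N=M_{uc'}$ then $M\setminus N=\{x_{uc}\}$ and
$N\setminus M=\{x_{uc'}\}$. So $N\not<M$, and $M<N$ if $N$ is excluded.
\end{enumerate}

Selected sets are therefore minimal. An excluded set is in an unused layer, in
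an unused triple of a used layer, or in a used triple. In each case a selected
set is less than it.
\end{proof}

For $h=4$, this is a free set of $103$ formulae with $120$ maxsets. Other sizes
are reached by taking unions.

\begin{lemma}
\label{union}
The union of two free families over disjoint sets of letters is free.
\end{lemma}

\begin{proof}
A family containing selected sets is given an ordering that obtains them, with
least value $1$. Its minimal sets contain a letter of value $1$, since a set
having such a letter is less than one having none. A family without selected
sets is given value $2$ everywhere. For sets in different families, $M<N$ is
the same as $p(M)<p(N)$. Selected sets thus remain minimal, and no other set
is.
\end{proof}

\begin{corollary}
\label{allm}
There are free sets of $m$ formulae with $(3/2-o(1))m$ maxsets, as $m$ tends to
infinity over all integers.
\end{corollary}

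\begin{proof}
Choose $h$ with $3^h=\Theta(\sqrt m)$. Take as many disjoint copies of the
family of Theorem~\ref{ternary} as $m$ letters allow, and make a singleton of
each of the $O(\sqrt m)$ remaining letters.
\end{proof}

\section{Number of obtainable results}
\label{number}

The family $\M$ is fixed and arbitrary in this section, up to the final
example. The aim is a short description of the minimal maxsets of an ordering
$p$. The steps are:

\begin{enumerate}
\item a list of questions of the form ``what is $\tp(X)$?'' has few possible
lists of answers;
\item given a suitable tree on the maxsets, two such lists divide the maxsets
into groups and take care of the comparisons between different groups;
\item the tree can be refined so that the relevant groups halve; this only
involves a few formulae, which makes the total cost a geometric series;
\item when these groups are small, all comparisons inside them are asked.
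\end{enumerate}

\subsection{Queries}

A \emph{query} is a set $X\subseteq V$, and its \emph{answer} is $\tp(X)$. Let
\[
Q(k,q)=\bigl(\eu\,(q/k+2)\bigr)^{2k}.
\]
The next lemma is a crude form of known bounds on the number of cells of
tropical hyperplane arrangements~\cite{develin}. The use of the degrees of a
forest is taken from Postnikov~\cite[Section 12]{postnikov}.

\begin{lemma}
\label{queries}
A fixed list of at most $q$ queries, all contained in a set $W$ of at most $k$
formulae, has at most $Q(k,q)$ lists of answers as $p$ varies.
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_{q'}$ be the nonempty queries. The answers form a bipartite
graph $\Gamma_p$ that links each index $i$ to the formulae of $\tp(X_i)$. If
index $i$ is given value $p(X_i)$, connected nodes have the same value. Let
$H_p$ be a spanning forest of $\Gamma_p$ with the same components.

Assume that every node has the same degree in $H_p$ and $H_{p'}$. The sum
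\[
\sum_{(i,K)\in H}\bigl(p(K)-p(X_i)\bigr)
\]
only depends on the degrees of $H$. It is zero for $H=H_p$, and therefore for
$H=H_{p'}$. Its terms are nonnegative, so $H_{p'}\subseteq\Gamma_p$. The ends of
an edge $(i,K)$ of $\Gamma_{p'}$ are connected in $H_{p'}$, hence in
$\Gamma_p$. This gives $p(K)=p(X_i)$, so the edge is in $\Gamma_p$. By symmetry,
$\Gamma_p=\Gamma_{p'}$.

It remains to count the degrees. The forest has at most $q'+k$ edges. The
degrees of the indices, each decreased by one, are $q'$ nonnegative integers of
sum at most $k$. Those of the formulae are at most $k$ nonnegative integers of
sum at most $q'+k$. Each of the two sequences has at most
$\binom{q'+2k}{k}\leq(\eu(q/k+2))^k$ possibilities.
\end{proof}

\subsection{Skeletons}

For $W\subseteq V$, the first value at which two maxsets differ on $W$ is
\[
\delta_W(M,N)=p\bigl((M\sd N)\cap W\bigr),
\]
and $\delta$ stands for $\delta_V$. The larger it is, the closer the two
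maxsets are. Enlarging $W$ can only decrease it. Agreement up to a given value
is transitive, and therefore:
\begin{equation}
\label{ultra}
\delta_W(N,L)\geq\min\{\delta_W(N,M),\delta_W(M,L)\},
\mbox{ with equality if the two terms differ.}
\end{equation}
Equality also holds whenever $\delta_W(N,M)\geq\delta_W(N,L)$, since
then~(\ref{ultra}) gives $\delta_W(M,L)\geq\delta_W(N,L)$ as well.

Let $A\subseteq\M$ be nonempty. The set $W$ \emph{separates} $A$ if $\delta_W$
and $\delta$ coincide on all pairs from $A$. A member $M$ of $A$ is
\emph{$W$-nearest} to $N$ if it maximizes $\delta_W(N,M)$ over $A$. The first
part of the next lemma is the principle behind the search in Patricia
trees~\cite{morrison}; the second is an ordered variant of Bondy's
theorem~\cite{bondy}.

\begin{lemma}
\label{blind}
Let $W$ separate $A$, and $N\in\M\setminus A$.
\begin{enumerate}
\item If $M\in A$ is $W$-nearest to $N$, it is $W'$-nearest to $N$ for every
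$W'\supseteq W$.
\item For some formula $K$, the set $W\cup\{K\}$ separates $A\cup\{N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $W'\supseteq W$ separates $A$, as $\delta\leq\delta_{W'}\leq\delta_W$.
Assume $\delta_{W'}(N,L)>\delta_{W'}(N,M)=t$ for some $L\in A$.
By~(\ref{ultra}), $\delta_{W'}(M,L)=t$, and so $\delta_W(M,L)=t$. Since
$\delta_W(N,L)\geq\delta_{W'}(N,L)>t$, a second use of~(\ref{ultra}) gives
$\delta_W(N,M)=t<\delta_W(N,L)$. This contradicts the assumption on $M$.

For the second part, let $M$ be $W$-nearest to $N$, $K\in\tp(N\sd M)$ and
$W'=W\cup\{K\}$. Then $\delta_{W'}(N,M)=\delta(N,M)$. By the first part, $M$ is
both $W'$-nearest and $V$-nearest to $N$. For every $L\in A$, equality thus
holds in~(\ref{ultra}) for both $W'$ and $V$. The two right-hand sides are the
same, so $\delta_{W'}(N,L)=\delta(N,L)$.
\end{proof}

\begin{definition}
A skeleton $(A,W,T)$ comprises a nonempty set $A\subseteq\M$ of anchors, a set
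$W\subseteq V$ and a tree $T$ with nodes $\M$, where each $N\notin A$ is a leaf
attached to an anchor $a(N)$. It fits $p$ if:
\begin{enumerate}
\item[(F1)] $W$ separates $A$;
\item[(F2)] every edge $\{L,L'\}$ on the path between two anchors $M$ and $M'$
has $\delta(L,L')\geq\delta(M,M')$;
\item[(F3)] for every $N\notin A$, the anchor $a(N)$ is $W$-nearest to $N$.
\end{enumerate}
\end{definition}

By Lemma~\ref{blind}, a skeleton that fits $p$ still does when $W$ is enlarged.
For such a skeleton and $N\notin A$, let
\[
t_W(N)=\delta_W(N,a(N)),\qquad
G_W(N)=\{M\in\M\mid\delta_W(N,M)>t_W(N)\}.
\]
The set $G_W(N)$ contains no anchor. By~(\ref{ultra}), each $M\in G_W(N)$ has
the same $\delta_W$ from every anchor as $N$ has; hence, $t_W(M)=t_W(N)$ and
$G_W(M)=G_W(N)$. The sets $G_V(N)$ partition $\M\setminus A$, and are called
\emph{groups}.

A maxset $N\notin A$ is \emph{overtaken} on $W$ if $t_W(N)$ is finite and some
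maxset $M$ has $\delta_W(N,M)=t_W(N)$ and $\tp((N\sd M)\cap W)\subseteq M$. In
words, $N$ loses a comparison at the very value where it departs from its
anchor. The winner may be anywhere in the tree. Still, a linear number of
queries is enough to detect this.

\begin{lemma}
\label{tworounds}
Let $(A,W,T)$ be a skeleton with $|W|\leq k$. As $p$ ranges over the orderings
that it fits, the pair made of the map $N\mapsto G_W(N)$ and the set of the
maxsets overtaken on $W$ takes at most $Q(k,n)\,Q(k,2n)$ values.
\end{lemma}

\begin{proof}
For each edge $e=\{M,N\}$ of $T$, let $X_e=(M\sd N)\cap W$. The \emph{level} of
$e$ is $p(X_e)$. Two lists of queries are asked.

\emph{First list.} It comprises the sets $X_e$; let $D_e$ be their answers. Two
edges are linked if their answers intersect. The connected components of this
relation, on the edges with $D_e\neq\emptyset$, are called \emph{blocks}. Edges
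in the same block have the same level. Edges in different blocks have disjoint
answers.

\emph{Second list.} For each block of $b\geq2$ edges, fix one edge $f$ of it
and mark the midpoints of all its edges. The smallest connected part of $T$
containing the marks is a tree whose leaves are marked; it has at most $b-2$
branching nodes. Cutting it at the marks and at the branching nodes gives fewer
than $2b$ paths, called \emph{segments}. For each segment, the query $Y$ is the
union of $X_f$ and of all $X_e$ such that $e$, or half of $e$, lies in the
segment. These are fewer than $2n$ queries in total, and they only depend on the
answers to the first list.

By Lemma~\ref{queries}, the two lists have at most $Q(k,n)\,Q(k,2n)$ outcomes.
Let $p$ and $p'$ have the same outcome, and let the skeleton fit both. They are
now shown to have the same sets $G_W(N)$ and the same overtaken maxsets. The
second list is used through the following fact.

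\begin{quote}
$(*)$ Let two edges belong to a block of level $t$ under $p$ and $t'$ under
$p'$. If all edges on the path between them have level at least $t$ under $p$,
they have level at least $t'$ under $p'$, and equality holds for the same
edges.
\end{quote}

Indeed, the path between the two marks is a union of segments. The query $Y$ of
each has $p(Y)=t$, so its answer includes $D_f$. The answers are the same under
$p'$, so $p'(Y)=t'$. Under either ordering, the level of an edge $e$ of the
segment is at least the value of $Y$, with equality exactly when $D_e$ is a
nonempty subset of the answer to $Y$. This proves $(*)$.

In the rest of the proof, notation refers to $p$ unless stated otherwise. Let
$N\notin A$. If $N$ and $a(N)$ coincide on $W$, then under both orderings
$G_W(N)$ is empty and $N$ is not overtaken. Otherwise, let $t$ and $t'$ be the
values of $t_W(N)$ under $p$ and $p'$. Let $M\neq N$ be any maxset with
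$\delta_W(N,M)\geq t$, and $e_1,\ldots,e_\ell$ the path from $N$ to $M$.

\emph{All edges of the path have level at least $t$.} The first has level $t$.
By~(\ref{ultra}), $\delta_W(a(N),M)\geq t$. If $M$ is an anchor, the claim
follows from (F1) and (F2). Otherwise, (F3) gives $\delta_W(M,a(M))\geq t$,
which is the claim for the last edge. It also implies
$\delta_W(a(N),a(M))\geq t$, so (F1) and (F2) apply to the edges in between.

\emph{An initial part of the path behaves in the same way under $p'$.} Let
$s\geq1$ be the least index such that no block of level $t$ has edges both among
$e_1,\ldots,e_s$ and among $e_{s+1},\ldots,e_\ell$. The claim is that, for
$i\leq s$, the level of $e_i$ under $p'$ is at least $t'$, with equality exactly
when its level under $p$ is $t$. This holds for $i=1$. Assume it up to some
$i<s$. By the minimality of $s$, a block of level $t$ contains two edges $e_g$
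and $e_h$ with $g\leq i<h$. Its level under $p'$ is $t'$, by the assumption on
$e_g$. Then $(*)$ proves the claim for $e_{i+1}$.

Let $L$ be the node reached after $e_1,\ldots,e_s$. Let $Z$ be the symmetric
difference of the sets $D_{e_i}$ such that $i\leq s$ and $e_i$ has level $t$.
Since $(N\sd L)\cap W=X_{e_1}\sd\cdots\sd X_{e_s}$, the following facts hold.

\begin{enumerate}
\item Under $p$, the set $(N\sd L)\cap W$ has no element of value below $t$,
and its elements of value $t$ form $Z$. The same is true under $p'$ with $t'$
in place of $t$.

\item The elements of value $t$ in $(N\sd M)\cap W$ include $Z$. This is because
the edges of level $t$ after $e_s$ are in other blocks, so their answers do not
meet $Z$.

\item If $Z=\emptyset$ then $L=M$. Otherwise, $L$ would be an inner node of the
path, hence an anchor, with $\delta_W(N,L)>t$; this violates (F3).
\end{enumerate}

If $M\in G_W(N)$ under $p$, then $Z=\emptyset$ by the second fact and $L=M$ by
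the third. By the first, $M\in G_W(N)$ under $p'$.

If $M$ shows that $N$ is overtaken under $p$, then $Z\neq\emptyset$: otherwise
$L=M$ and $\delta_W(N,M)>t$. By the second fact $Z$ is disjoint from $N$, and so
$Z\subseteq L$. By the first, $L$ shows that $N$ is overtaken under $p'$.

Exchanging $p$ and $p'$ gives the converse implications.
\end{proof}

\subsection{Refining a skeleton}

A set of maxsets is \emph{live} if it contains a minimal maxset. New anchors
are chosen so as to halve the live groups, in the manner of the heavy paths of
Sleator and Tarjan~\cite{sleator}.

\begin{lemma}
\label{pivot}
Let $G$ be $\M$ or a live group. It contains a minimal maxset $B$, called its
pivot, such that for every $N\in G\setminus\{B\}$ the set
$\{M\in\M\mid\delta(N,M)>\delta(N,B)\}$, if live, has at most $|G|/2$ elements.
\end{lemma}

\begin{proof}
A \emph{cell} is the set of all maxsets that agree with a given one on the
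formulae of value at most $t$, for some $t\geq0$. The set $G$ is a cell. A cell
with two or more elements splits into smaller cells at the first value where
its elements differ. Starting from $G$, split the current cell and move to a
largest live part, until a singleton $\{B\}$ is reached. The set in the
statement is the part containing $N$ when $N$ is left behind. If live, it is no
larger than the chosen part, and these two are disjoint subsets of $G$.
\end{proof}

\begin{definition}
A skeleton $(A,W,T)$ has order $j$ for $p$ if it fits $p$, its anchors are
minimal, $|W|<|A|<2^{j+1}$, and every live group has at most $n/2^j$ elements.
\end{definition}

The groups in this definition are the sets $G_V(N)$, which depend on all
formulae. Describing them at each step would be too expensive. The next lemma
avoids it by only asking about a small set $W'$.

\begin{lemma}
\label{step}
Let $j\geq1$ and $k=2^{j+2}$, with $k\leq m\leq n/2$. For every skeleton there
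is a list of at most $(7n/k)^{5k}$ skeletons such that, whenever the former has
order $j$ for an ordering $p$, one in the list has order $j+1$ for $p$.
\end{lemma}

\begin{proof}
Let $(A,W,T)$ have order $j$ for $p$. A new skeleton $(A',W',T')$ is built as
follows.

\begin{enumerate}
\item The set $A'$ is $A$ plus a pivot for each live group of more than
$n/2^{j+1}$ elements. Groups are disjoint, so the pivots are fewer than $k/2$.

\item The set $W'$ is $W$ plus at most one formula for each pivot, so that $W'$
separates $A'$. This is possible by Lemma~\ref{blind}. The skeleton $(A,W',T)$
still fits $p$, and $G_{W'}$ refers to it.

\item Each $N\notin A'$ such that $G_{W'}(N)$ contains a pivot is detached from
$a(N)$ and attached to that pivot. The result is $T'$.
\end{enumerate}

The third point is well defined. If $G_{W'}(N)$ contained two pivots $B$ and
$B'$, then
\[
\delta(B,B')=\delta_{W'}(B,B')>t_{W'}(N)=t_{W'}(B)\geq t_V(B),
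\]
and they would be in the same group.

The new skeleton satisfies (F1) by construction. It satisfies (F3) because the
only anchor that can be strictly closer to $N$ on $W'$ than $a(N)$ is the pivot
in $G_{W'}(N)$. Regarding (F2), let $B$ be a pivot and $M$ another member of
$A'$. Since $M$ is not in the group of $B$, it holds
$\delta(B,a(B))\geq\delta(B,M)$. By~(\ref{ultra}), also
$\delta(a(B),M)\geq\delta(B,M)$. Condition (F2) for $B$ and $M$ thus follows from
that for $a(B)$ and $M$. Doing the same at the other end, if $M$ is a pivot,
reduces it to (F2) for members of $A$.

All anchors are minimal, and $|W'|<|A'|<k$. A group without a pivot is still a
group. In a group with pivot $B$, every other member has $B$ as its $V$-nearest
anchor; the new groups inside it are the sets of Lemma~\ref{pivot}. The new
skeleton has therefore order $j+1$.

It is determined by the old one, the pivots, the added formulae and the map
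$G_{W'}$. The pivots are at most $k/2$ objects out of $n$, which gives at most
$(2\eu n/k)^{k/2}$ choices. The same bound holds for the formulae. By
Lemma~\ref{tworounds} and $n/k\geq2$, the total is at most
\[
(2\eu n/k)^{k}\,(2\eu n/k)^{2k}\,(3\eu n/k)^{2k}
=(72\eu^5)^k(n/k)^{5k}\leq(7n/k)^{5k}.\qedhere
\]
\end{proof}

\subsection{The bound}

\begin{theorem}
\label{count}
If $m$ formulae have $n\geq2m$ maxsets, at most $(10n/m)^{10m}$ results are
obtainable from them by priority base merging.
\end{theorem}

\begin{proof}
Let $r=n/m$. If $m<20$ the bound exceeds $m^m$, and values from $1$ to $m$
suffice to express every ordering. Otherwise, let $J\geq1$ be such that
$m/20<2^J\leq m/10$.

Every ordering has a skeleton of order $1$: its only anchor is a pivot of $\M$,
the set $W$ is empty and the tree is a star. These skeletons are at most $n$,
which is less than $(7n/k)^{5k}$ for $k=4$. By Lemma~\ref{step}, a single list
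contains a skeleton of order $J$ for every ordering, and its length is at most
the product of $(7n/k)^{5k}$ over $k=4,8,\ldots,2^{J+1}$. This expression
increases with $k$ for $0<k\leq m$, and $2^{J+1}\leq m/5$. The binary logarithm
of the product is therefore at most
\[
\sum_{i\geq0}\frac{m}{2^i}\bigl(\log_2(35r)+i\bigr)=2m\log_2(70r).
\]

The minimal maxsets of an ordering $p$ are described by three pieces of data.

\begin{enumerate}
\item A skeleton of order $J$ for $p$ from the list: at most $(70r)^{2m}$
possibilities. Its live groups have at most $20r$ elements.

\item The groups and the maxsets overtaken on $V$. By Lemma~\ref{tworounds}
with $W$ enlarged to $V$, there are at most
$Q(m,n)\,Q(m,2n)\leq(6\eu^2r^2)^{2m}$ possibilities.

\item The answers to the queries $M\sd N$, for all pairs inside a group of at
most $20r$ elements. These are at most $10rn$ queries, so there are at most
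$Q(m,10rn)\leq(10.5\,\eu r^2)^{2m}$ possibilities.
\end{enumerate}

Anchors are minimal. A maxset $N$ that is not an anchor is minimal if and only
if its group has at most $20r$ elements, no member of its group is less than
it, and it is not overtaken on $V$. These conditions are clearly necessary. For
sufficiency, assume $M<N$.

\begin{itemize}
\item If $\delta(M,N)>t_V(N)$, then $M$ is in the group of $N$.
\item If $\delta(M,N)=t_V(N)$, then $N$ is overtaken.
\item If $\delta(M,N)<t_V(N)$, then $N$ and $a(N)$ agree on all values up to
$\delta(M,N)$. This gives $M<a(N)$, which is impossible as anchors are minimal.
\end{itemize}

The data thus determine the result of merging. The results are at most
$(4410\,\eu^3r^5)^{2m}$, and $4410\,\eu^3<10^5$.
\end{proof}

This limits every possible extension of the acyclicity theorem, whichever
condition on the maxsets it may use.

\begin{corollary}
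\label{linear}
If $m$ formulae have $n\geq100m$ maxsets, at most $0.8^m\,2^n$ results are
obtainable. In particular, a free set of $m$ formulae has fewer than $100m$
maxsets.
\end{corollary}

\begin{proof}
The ratio $(10r)^{10}/2^r$ decreases for $r\geq100$, and $10^{30}/2^{100}<0.8$.
Finally, $0.8^m\,2^n<2^n-1$.
\end{proof}

The form $(n/m)^{O(m)}$ of Theorem~\ref{count} cannot be improved, even with
small maxsets.

\begin{theorem}
\label{tight}
For every integer $d\geq5$ and every positive multiple $m$ of $2d$, some set of
$m$ formulae has $n=m(d-1)/2$ maxsets, each of three formulae, and at least
$(n/m)^{m/4}$ obtainable results.
\end{theorem}

\begin{proof}
The letters are $a_i$ and $x_i$ for $1\leq i\leq m/2$, with the indices divided
into parts of size $d$. Each ordered pair $(i,j)$ of distinct indices in the
same part gives the set $\{a_i,a_j,x_i\}$. Lemma~\ref{synthesis} applies to
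these $m(d-1)/2$ sets.

Give value $1$ to all $a_i$, and distinct larger values to the $x_i$. Sets with
different pairs $\{a_i,a_j\}$ are incomparable. Hence, $\{a_i,a_j,x_i\}$ is
minimal if and only if $p(x_i)<p(x_j)$, and the result reveals the order of the
$x_i$ in each part. Since $d!\geq d^{d/2}$, the results are at least
$(d!)^{m/(2d)}\geq d^{m/4}\geq(n/m)^{m/4}$.
\end{proof}

\section{Limits of the remedies to unobtainability}
\label{remedies}

A first way of dealing with an unobtainable result is to settle for a close
one~\cite{examples}. An ordering \emph{errs} on a maxset if this is selected but
not minimal, or minimal but excluded. Fewer than $n/2$ errors are always
achievable: making all maxsets minimal gives $n-|S|$ errors, and making a single
selected one minimal gives $|S|-1$. When $n/m$ is large, these two trivial
orderings are nearly optimal for almost all $S$.

\begin{corollary}
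Let $m$ formulae have $n=rm$ maxsets with $r\geq2$, and let
$\varepsilon=\sqrt{6\ln(10r)/r}$. For all but a fraction $(10r)^{-2m}$ of the
sets $S\subseteq\M$, every ordering errs on more than $(1/2-\varepsilon)n$
maxsets.
\end{corollary}

\begin{proof}
By Hoeffding's inequality, a uniformly random $S$ differs from a fixed subset of
$\M$ on at most $(1/2-\varepsilon)n$ elements with probability at most
$\exp(-2\varepsilon^2n)=(10r)^{-12m}$. The claim follows by summing over the at
most $(10r)^{10m}$ obtainable results.
\end{proof}

A second way is to split the sources into several formulae, ranked
separately~\cite{examples}. If the split is made before the result is known, the
number of formulae needed is bounded from below, however they are chosen.

\begin{corollary}
Let $I_1,\ldots,I_n$ be distinct models. If every nonempty subset of them is the
set of models of a result obtainable from the same $m$ formulae, then
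$m>n/100$.
\end{corollary}

\begin{proof}
Since $\{I_i\}$ is obtainable, $I_i$ is the only model of a maxset. Every
nonempty set of these $n$ maxsets is obtainable. It remains so after deleting
the other maxsets, which are not minimal in the ordering that obtains it. What
is left is a free family over at most $m$ letters. Lemma~\ref{synthesis} and
Corollary~\ref{linear} give $n<100m$.
\end{proof}

Using one formula for each model achieves $m=n$, and is therefore optimal up to
a constant factor. For example, every consistent formula over $k$ variables is a
disjunction of maxsets of the $2k$ literals. A fixed set of formulae over these
variables from which all of them are obtainable has more than $2^k/100$
elements; counting the orderings only gives $\Omega(2^k/k)$.

\section{Conclusions}

The guarantee that every nonempty disjunction of maxsets is explained by some
priorities holds beyond Berge-acyclicity. It even holds for some sets with more
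maxsets than formulae, which is impossible for weighted sums of distances. It
does not survive past a linear number of maxsets. An ordering of $m$ sources
carries about $m\log_2m$ bits, but a single merging with $n\geq2m$ maxsets
reveals only $O(m\log(n/m))$ of them.

Let $f(m)$ be the largest number of maxsets of a free set of $m$ formulae. By
Lemma~\ref{union} this function is superadditive, so $f(m)/m$ has a limit.
Corollaries~\ref{allm} and~\ref{linear} place it between $3/2$ and $100$. Its
value is open, and no attempt has been made to optimize the upper constant. A
structural characterization of the free sets is also open;
Theorem~\ref{ternary} shows that it must admit families whose incidence vectors
are linearly dependent.

\end{document}
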